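# Double Debiased Covariate Shift Adaptation with Discontinuous Nuisance Functions: Sharp Thresholds beyond the Product Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fitting a parametric regression model to a test population from labeled train data and unlabeled test data. Kato, Matsui and Inokuchi (2023) proved that a doubly robust estimator is $\sqrt n$-normal when the model is correct and the errors of the density-ratio and regression estimators have product $o_p(n^{-1/2})$. If the regression function jumps across an unknown $\gamma$-smooth surface in $\mathbb R^d$, this condition and its known relaxations guarantee normality only for $\gamma>d-1$, unless the density ratio is easier to learn. We find the exact threshold when the train density is Lipschitz. It is $d(d-1)/(d+2)$ for $d\ge3$ and $1/\sqrt3$ for $d=2$. Above it, a locally refined doubly robust estimator is asymptotically normal with the oracle covariance, under misspecification and for every bounded density ratio. Below it, no estimator is uniformly $\sqrt n$-consistent, and ours is minimax up to logarithmic factors. For coordinatewise monotone nuisance functions, we obtain the oracle limit when $d=2$ and the minimax exponent $(2d+1)/\{d(d+2)\}$ when $d\ge3$.

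## 1 Introduction

Suppose that outcomes are recorded in one population and predictions are needed in another, where only covariates are recorded. The two populations share the regression function $f_0$, and their covariate densities have ratio $r_0$. We want the parameter of a regression model that minimizes the test risk.

Kato, Matsui and Inokuchi (2023), hereafter KMI, estimate this parameter by minimizing a cross-fitted doubly robust (DR) risk. Their main result, Theorem 4.3, gives asymptotic normality when the model is correctly specified, both nuisance estimators are consistent, and

$$\|\hat r-r_0\|_2\,\|\hat f-f_0\|_2=o_p(n^{-1/2}).\tag{1}$$

Without further structure, the product in (1) cannot be avoided in problems of this kind (Balakrishnan et al., 2023). The known ways around it use global smoothness, a Donsker condition, or a regression estimator that converges faster than $n^{-1/4}$.

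All three can fail when the population consists of subpopulations with an unknown border, which we call an *edge*. The regression function jumps at the edge, and the density ratio may jump there too. For an edge of smoothness $\gamma$, the available normality guarantees stop at $\gamma>d-1$.

We show that the true threshold is lower.

| Dimension $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Earlier sufficient condition | $\gamma>1$ | $\gamma>2$ | $\gamma>3$ | $\gamma>4$ |
| Sharp threshold | $1/\sqrt3$ | $6/5$ | $2$ | $20/7$ |

We keep the DR risk of KMI and change the regression estimator. We first locate the edge within a thin band. We then cut the band into cells that follow the estimated edge and are so small that most contain no observation. A histogram on these cells has very little bias. Its total variance is small because the band is thin.

Above the threshold, the conclusion of KMI then holds without correct specification, without (1), and without smoothness of $r_0$ or a rate for $\hat r$. Our lower bound matches the resulting rate up to logarithmic factors, even if the train density is known and both nuisance functions are piecewise constant. We also show that some regularity of the train density is necessary for this gain.

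**Organization.** Section 2 sets up the problem, and Section 3 explains where existing guarantees stop. Section 4 presents the estimators and results. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

## 2 Basic Setup

### 2.1 Observations and Covariate Shift

We observe two independent i.i.d. samples: train data $(Y_i,X_i)_{i=1}^n$ with law $P$, and test covariates $(\tilde X_j)_{j=1}^m$ with law $Q$. Here $m=\rho n$ for a fixed $\rho>0$. The covariate densities on $\mathcal X\subset\mathbb R^d$ are $p$ and $q$. The conditional law of the outcome is the same in both populations, with mean $f_0(x)$ and variance $\sigma^2(x)$. Fix a constant $B\ge2$.

**Assumption 2.1.** $|Y|\le B$, and $q=r_0p$ with $r_0\le B$.

We write $P[a]$ and $Q[a]$ for expectations and $\|\cdot\|_s$ for the $L_s(P)$ norm. For a set $S$, $|S|$ is its volume and $\operatorname{osc}_S a=\sup_Sa-\inf_Sa$. Positive constants $c,C$ depend only on the fixed quantities in the assumptions. Throughout, $n$ is sufficiently large, and the side lengths of grids are rounded so that the grids fit.

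### 2.2 Parametric Regression Models

Let $\mathcal G=\{g_\beta:\beta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and convex. The target $\tilde\beta_0$ minimizes $\mathcal R(\beta)=Q[(f_0-g_\beta)^2]$, which is the test risk up to a constant. We do not assume $f_0\in\mathcal G$.

**Assumption 2.2.** The map $\beta\mapsto g_\beta(x)$ is twice continuously differentiable, and $g_\beta,\dot g_\beta,\ddot g_\beta$ are bounded by $B$. The point $\tilde\beta_0$ is interior, and $\mathcal R(\beta)-\mathcal R(\tilde\beta_0)\ge\|\beta-\tilde\beta_0\|^2/B$ on $\Theta$.

For a fixed distribution, the last inequality holds for some $B$ exactly when the minimizer is unique and has a nonsingular Hessian. With $g,\dot g,\ddot g$ evaluated at $\tilde\beta_0$, define

$$D=Q[\dot g\dot g^\top-(f_0-g)\ddot g],\qquad
\tilde\Omega=D^{-1}Q\big[\{r_0\sigma^2+\rho^{-1}(f_0-g)^2\}\dot g\dot g^\top\big]D^{-1}.$$

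This is the asymptotic covariance of the oracle DR estimator, which uses the true $f_0$ and $r_0$. If $f_0\in\mathcal G$, it equals the matrix $\Omega$ of KMI.

### 2.3 Discontinuous Nuisance Functions

Let $\mathcal H^s(B)$ be the Hölder ball. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $B$, and those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant $B$.

**Assumption 2.3 (Train density).** $\mathcal X=[0,1]^d$ with $d\ge2$, $p\in\mathcal H^1(B)$, and $p\ge1/B$.

The density $p$ is unknown. Write $x=(t,z)$ with $t\in[0,1]^{d-1}$. We use one of the following two assumptions.

**Assumption 2.4 (Edge).** The regression function is

$$f_0(x)=f_-(x)1\{z\le u(t)\}+f_+(x)1\{z>u(t)\},$$

where $u\in\mathcal H^\gamma(B)$, $1/4\le u\le3/4$, $f_\pm\in\mathcal H^\alpha(B)$, and $|f_+-f_-|\ge1/B$. Here $\gamma>0$ and $\alpha>d/2$. If $\gamma<1$, we also require $\alpha\ge2$.

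This is the boundary fragment model of Korostelev and Tsybakov (1993). It puts no restriction on $r_0$. Corollary 4.4 covers closed surfaces.

**Assumption 2.5 (Monotonicity).** Both $f_0$ and $r_0$ are nondecreasing in each coordinate.

## 3 DR Covariate Shift Adaptation and the Product Rate

Take $n$ and $m$ even and split each sample into two equal folds. Let $P_\ell,Q_\ell$ be the empirical measures of fold $\ell$, and let $\hat f_\ell,\hat r_\ell$ be fitted on the other fold. The estimator of KMI is

$$\hat\beta\in\arg\min_{\beta\in\Theta}\sum_{\ell=1}^2\Big(P_\ell\big[\hat r_\ell\{(Y-g_\beta)^2-(\hat f_\ell-g_\beta)^2\}\big]+Q_\ell\big[(\hat f_\ell-g_\beta)^2\big]\Big).\tag{2}$$

A function with a $\gamma$-smooth edge cannot be learned with squared $L_2$ error of smaller order than $n^{-\gamma/(\gamma+d-1)}$ (Korostelev and Tsybakov, 1993). If both nuisance functions have such edges, their minimax rates satisfy (1) only when $\gamma>d-1$.

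Bounds that replace the product by the squared regression error have the same threshold. So do Donsker conditions, since boundary fragments form a Donsker class under the uniform law only when $\gamma>d-1$ (Dudley, 2014).

Put $\bar\gamma=\min\{\gamma,1\}$. For a second-order correction on a fixed grid of $K$ cubes, the usual bounds give bias $K^{-\bar\gamma/d}$ and an additional standard deviation $\sqrt K/n$. Their sum is at best of order $n^{-2\bar\gamma/(2\bar\gamma+d)}$, which is never $o(n^{-1/2})$ for $d\ge2$.

Our results are governed by the exponent

$$\zeta(\gamma,d)=\frac{\gamma+\frac{d-1}{\nu+3}}{\gamma+d-1},\qquad \nu=\frac{d-1}{\bar\gamma}.\tag{3}$$

It is strictly larger than both $\gamma/(\gamma+d-1)$ and $2\bar\gamma/(2\bar\gamma+d)$. For $\gamma\ge1$, the inequality $\zeta>1/2$ reads $\gamma>d(d-1)/(d+2)$. For $\gamma<1$, it reads $\nu^2<3$. Thus $\zeta-1/2$ has the sign of $\gamma-\gamma_d$, where

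$$\gamma_2=\frac1{\sqrt3},\qquad \gamma_d=\frac{d(d-1)}{d+2}\quad(d\ge3).$$

## 4 Locally Refined DR Covariate Shift Adaptation

### 4.1 Asymptotic Normality

We first replace the error of $\hat f$ in (1) by its conditional bias. This step adapts the double cross-fitting argument of Newey and Robins (2018). We omit the fold index.

**Assumption 4.1.** For each fold, the other fold provides a $\sigma$-field $\mathcal A$ and a representation $\hat f=f^\circ+\sum_i\xi_i$. The functions $\hat r$ and $f^\circ$ are $\mathcal A$-measurable, and the finitely many random functions $\xi_i$ are independent given $\mathcal A$. Put $\bar f=\mathbb E[\hat f\mid\mathcal A]$. On an event in $\mathcal A$ whose probability tends to one, $|\hat r|,|\bar f|\le C$ and

$$\sum_i\mathbb E[\|\xi_i\|_2^2\mid\mathcal A]\le v_n,\qquad
\sum_i\mathbb E[\|a\xi_i\|_1^2\mid\mathcal A]\le\frac{C\|a\|_2^2}n\quad\text{for all }a\in L_2(P),\tag{4}$$

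$$\|(\hat r-r_0)(\bar f-f_0)\|_1\le b_n.\tag{5}$$

**Theorem 4.2.** Suppose that Assumptions 2.1, 2.2 and 4.1 hold.

(a) $\|\hat\beta-\tilde\beta_0\|=O_p\big(\sqrt{(1+v_n)/n}+b_n\big)$, uniformly over any family on which the assumptions hold uniformly.

(b) Fix the distribution. If $v_n\to0$, $b_n=o(n^{-1/2})$, and $\|\hat r-r_0\|_2+\|\bar f-f_0\|_2=o_p(1)$, then

$$\sqrt n(\hat\beta-\tilde\beta_0)\xrightarrow{d}\mathcal N(0,\tilde\Omega).\tag{6}$$

For bounded nuisance fits, which the proof of KMI also uses, their theorem is the case $\xi_i=0$ and $f_0\in\mathcal G$. Our main task is to build estimators that satisfy (4) and (5) when (1) fails.

Split the train data of the other fold into parts $I_1,I_2,I_3$ of size $n_1=\lfloor n/6\rfloor$. The *pilot data* are $I_1$ and the test covariates of that fold. Let $\mathcal A$ be generated by the pilot data and the covariates in $I_2$. Set

$$\lambda=\frac{\log^2n}n,\qquad h=\lambda^{1/(\gamma+d-1)},\qquad w=h^\gamma,\qquad \eta=h^{(d-1)/(\nu+3)}.$$

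Let $\hat p$ be the histogram of $I_1$ with bins of side $\lambda^{1/(d+2)}$, clipped to $[1/B,B]$. Given a bounded function $f^\circ$ and disjoint cells $S$, all chosen from the pilot data, define the *refinement*

$$\hat f(x)=f^\circ(x)+\frac1{n_1\int_S\hat p}\sum_{i\in I_3}1\{X_i\in S\}\{Y_i-f^\circ(X_i)\},\qquad x\in S.\tag{7}$$

The denominator estimates the expected count in the cell. This keeps the bias small even when the cell is likely to be empty.

### 4.2 Regression Functions with an Edge

The estimator has three steps. The constants $c_1,C_1,J$ are fixed in Appendix B.

**Step 1: Locate the edge.** A *slab* is a subset of $\mathcal X$ of the form $\{t\in T,\ \pi(t)<z\le\pi(t)+w\}$. Here $T$ is a cube of side $c_1h$, and $\pi$ is a polynomial of degree at most $\lceil\gamma\rceil-1$. Choose $f^\dagger$ of the form in Assumption 2.4 whose mean residual on $I_1$ is less than $1/(10B)$ in absolute value in every occupied slab. If there is none, choose $f^\dagger$ arbitrarily in that class. Let $\hat u$ be its edge. The *band* is $\{|z-\hat u(t)|\le C_1w\}$.

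**Step 2: Estimate outside the band.** Put $\delta=\lambda^{1/(\bar\gamma+d-1)}$. Divide $\mathcal X$ into boxes with base side $\delta$ and height $\delta^{\bar\gamma}$. For $x$ below the band, take its box and move it down $J$ rows, unless the box already lies in $\{z\le1/4\}$. For $x$ above the band, move the box up $J$ rows, unless it lies in $\{z>3/4\}$. Fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares to the data of $I_2$ in the resulting box. Its value at $x$ is $\hat f(x)$.

**Step 3: Refine inside the band.** In the coordinates $(t,z-\hat u(t))$, divide the band into cells with base side $h\eta^{1/\bar\gamma}$ and height $w\eta$. Apply (7) with $f^\circ=0$.

Finally, let $\hat r$ be any function of the pilot data with values in $[0,B]$, and compute (2).

**Theorem 4.3 (Main theorem).** Suppose that Assumptions 2.1–2.4 hold.

(a) Uniformly over these assumptions,

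$$\|\hat\beta-\tilde\beta_0\|=O_p\Big(n^{-1/2}+(\log^2n/n)^{\zeta(\gamma,d)}\Big).$$

(b) If $\gamma>\gamma_d$ and $\|\hat r-r_0\|_2=o_p(1)$, then (6) holds. A clipped ratio of histograms has this consistency for every bounded $r_0$.

For example, in three dimensions an edge with bounded curvature admits the oracle limit under an arbitrary bounded shift. The edge also need not be a graph in a known direction.

**Corollary 4.4.** Let $\gamma>1$. In Assumption 2.4, replace $\{z\le u(t)\}$ and its complement by $\{\Phi\le0\}$ and its complement. Assume that $\Phi\in\mathcal H^\gamma(B)$, that $|\Phi|+\|\nabla\Phi\|\ge1/B$ on $\mathcal X$, and that $|\Phi|\ge1/B$ on $\partial\mathcal X$. Then the conclusions of Theorem 4.3 hold for the estimator in Appendix C.

### 4.3 Monotone Nuisance Functions

A monotone function can have any number of jumps, of any size. Set $\gamma=1$ in the definitions of $h,w,\eta$.

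For each dyadic cube $S$ with $|S|\ge\lambda$, use the pilot data to compute the mean outcome $\hat f_S$. Also compute the ratio $\hat r_S$ of the test and train relative frequencies, clipped to $[0,B]$. Put $\hat\phi_S=\hat f_S+\hat r_S$ and $s(S)=\sqrt{\lambda/|S|}$. Let $S^\pm$ be the neighbors of $S$ in the directions $\pm(1,\dots,1)$.

Starting from $\mathcal X$, split a cube into its $2^d$ children if it touches $\partial\mathcal X$ or if $\hat\phi_{S^+}-\hat\phi_{S^-}>3s(S)$. Stop before the volume falls below $\lambda$. On each leaf $S$, set $f^\circ=\hat f_S$ and $\hat r=\hat r_S$. Divide each leaf into $\lceil1/\eta\rceil^d$ equal cubes, apply (7) on these cells, and compute (2).

**Theorem 4.5.** Uniformly over Assumptions 2.1–2.3 and 2.5,

$$\|\hat\beta-\tilde\beta_0\|=O_p\Big(n^{-1/2}+(\log^2n/n)^{\frac{2d+1}{d(d+2)}}\log n\Big).$$

If $d=2$, then (6) holds.

For $d=3$ the exponent is $7/15$. The product of the isotonic regression rates gives $1/3$ (Han et al., 2019), and a fixed grid gives $2/5$.

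### 4.4 Minimax Lower Bounds

The rates cannot be improved even for $g_\beta=\beta$ and $\Theta=[0,1]$, where $\tilde\beta_0=Q[f_0]$. Call $\epsilon_n$ a *lower rate* for a family of distributions if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{(P,Q)}\Pr\big(|\check\beta-\tilde\beta_0|\ge c\epsilon_n\big)\ge\frac14.$$

The infimum is over all estimators, and the supremum is over the family.

**Theorem 4.6.** For this model, the following hold.

(a) Under Assumptions 2.1–2.4, $n^{-1/2}+n^{-\zeta(\gamma,d)}$ is a lower rate. This remains true if $p=1$ and each of $f_0,r_0$ is constant on either side of a $\gamma$-smooth edge.

(b) Under Assumptions 2.1–2.3 and 2.5, $n^{-1/2}+n^{-(2d+1)/\{d(d+2)\}}$ is a lower rate.

(c) Keep Assumptions 2.1, 2.2 and 2.4, but require of the train density only that $1/B\le p\le B$. Then $n^{-\gamma/(\gamma+d-1)-\epsilon}$ is a lower rate for every $\epsilon>0$.

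Part (a) rules out uniform $\sqrt n$-consistency for $\gamma<\gamma_d$. Part (c) rules it out for all $\gamma<d-1$ when the train density has no regularity.

## 5 Related Work

Importance weighting under covariate shift goes back to Shimodaira (2000). KMI combine it with the double machine learning of Chernozhukov et al. (2018). Liu et al. (2023) and Yan and Chen (2024) give DR inference for misspecified models and general estimating equations, so allowing misspecification is not new by itself. Lee and Ma (2025) prove finite-sample bounds for the DR risk. Their structure-agnostic bound contains the product in (1).

Robins et al. (2008, 2009) develop higher-order estimators and lower bounds for globally smooth nuisance functions. Newey and Robins (2018) and McClean et al. (2024) obtain related gains by undersmoothing on separate folds. Theorem 4.2, Step 2 and the form of (7) follow these ideas. Hirshberg and Wager (2021) obtain efficiency without a rate for the ratio under a Donsker condition. Gu et al. (2026) and Gu (2026) improve the product rate for black-box learners, with bounds that retain a squared stochastic error. Aronow and Lopatto (2026) and Hou and Li (2026) show that rough designs slow estimation in related problems, as in Theorem 4.6(c).

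Functionals of a single boundary can be estimated faster than the boundary itself (Korostelev and Tsybakov, 1993; Reiß and Wahl, 2019). Our target also depends on how the edge is aligned with a second unknown function, which is seen through a different sample. Cai and Low (2005) show that nonlinear procedures can beat quadratic ones for quadratic functionals.

Locating an edge and then refining near it appears in active learning (Castro et al., 2005). Our pilots borrow residual constraints from Davies and Kovac (2001) and monotone bounds from Dümbgen (2003). The moment-matching priors follow Lepski et al. (1999). To our knowledge, the exponent (3), the threshold $\gamma_d$ and the monotone rate are new.

## 6 Conclusion

Refining the regression estimator near its discontinuities extends DR covariate shift adaptation beyond the product rate and beyond Donsker classes. The resulting exponents are optimal. We have not determined the logarithmic factors, so exact $\sqrt n$-consistency at $\gamma=\gamma_d$ remains open. The edge estimator needs $B,\alpha,\gamma$ and a jump bounded away from zero, and we give no fast algorithm for its first step. The monotone estimator is explicit and needs only $B$.

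## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Cai, T. and Low, M. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33.
- Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *NeurIPS*.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
- Dudley, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge.
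- Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Kato, M., Matsui, K. and Inokuchi, R. (2023). Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv:2310.16638.
- Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.
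- Lee, J. and Ma, C. (2025). Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Liu, M., Zhang, Y., Liao, K. and Cai, T. (2023). Augmented transfer regression learning with semi-non-parametric nuisance models. *JMLR* 24.
- McClean, A., Balakrishnan, S., Kennedy, E. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Reiß, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* 25.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
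- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90.
- Yan, H. and Chen, S. X. (2024). Transfer learning with general estimating equations. arXiv preprint.

## Appendix A. Proof of Theorem 4.2

Let $\mu_i$ be independent random signed measures on $\mathcal X$, with total variation norms $|\mu_i|$. Then

$$\mathbb E\sup_\beta\Big\|\sum_i\{\mu_i[\dot g_\beta]-\mathbb E\mu_i[\dot g_\beta]\}\Big\|\le C\Big(\sum_i\mathbb E|\mu_i|^2\Big)^{1/2}.\tag{8}$$

To see this, symmetrize, condition on the $\mu_i$, and put $V^2=\sum_i|\mu_i|^2$. Each coordinate of the Rademacher process has sub-Gaussian increments for the metric $BV\|\beta-\beta'\|$, and standard deviation at most $BV$ at any point. Dudley's entropy bound on $\Theta$ gives $CV$, and Jensen's inequality gives (8).

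Up to terms free of $\beta$, the objective in (2) is $4\hat L(\beta)$, where

$$\hat L(\beta)=\frac12\sum_\ell\Big(Q_\ell[g_\beta^2/2-\hat fg_\beta]-P_\ell[\hat r(Y-\hat f)g_\beta]\Big).$$

Let $L^*$ be the same expression with $f_0,r_0$. Its mean $L$ equals $\mathcal R/2$ plus a constant. By (8), $\sup_\beta\|\nabla L^*-\nabla L\|=O_p(n^{-1/2})$. Also $\nabla L^*-\nabla\hat L=\frac12\sum_\ell\Lambda_\ell(\beta)$, where

$$\begin{aligned}\Lambda_\ell(\beta)={}&(Q_\ell-Q)[(\hat f-f_0)\dot g_\beta]\\
&+(P_\ell-P)[\{(\hat r-r_0)(Y-f_0)-\hat r(\hat f-f_0)\}\dot g_\beta]\\
&+P[(r_0-\hat r)(\hat f-\bar f)\dot g_\beta]+P[(r_0-\hat r)(\bar f-f_0)\dot g_\beta].\end{aligned}$$

For the first two terms, condition on the other fold and apply (8) to weighted point masses. Then use $\mathbb E[\|\hat f-f_0\|_2^2\mid\mathcal A]\le\|\bar f-f_0\|_2^2+v_n$. For the third term, condition on $\mathcal A$ and apply (8) and (4) with $d\mu_i=(r_0-\hat r)\xi_i\,p\,dx$. The fourth is at most $Bb_n$. On the event of Assumption 4.1, we obtain

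$$\mathbb E\Big[\sup_\beta\|\Lambda_\ell(\beta)\|\,\Big|\,\mathcal A\Big]\le Cb_n+\frac C{\sqrt n}\big(\sqrt{v_n}+\|\hat r-r_0\|_2+\|\bar f-f_0\|_2\big).\tag{9}$$

Since $\hat L(\hat\beta)\le\hat L(\tilde\beta_0)$ and $\Theta$ is convex,

$$\frac{\|\hat\beta-\tilde\beta_0\|^2}{2B}\le L(\hat\beta)-L(\tilde\beta_0)\le\|\hat\beta-\tilde\beta_0\|\sup_\beta\|\nabla\hat L-\nabla L\|.$$

This proves (a).

In case (b), $\hat\beta$ is interior with probability tending to one. Its first-order condition and (9) give $\nabla L^*(\hat\beta)=o_p(n^{-1/2})$. By the uniform law of large numbers, $\nabla^2L^*$ converges uniformly to the continuous function $\nabla^2L$, whose value at $\tilde\beta_0$ is $D$. Taylor's formula gives

$$\hat\beta-\tilde\beta_0=D^{-1}\Big\{\frac1n\sum_ir_0(X_i)\{Y_i-f_0(X_i)\}\dot g(X_i)+\frac1m\sum_j\{(f_0-g)\dot g\}(\tilde X_j)\Big\}+o_p(n^{-1/2}).$$

The two sums are independent and centered, so the central limit theorem gives (6). ∎

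## Appendix B. Proof of Theorem 4.3

The definitions imply

$$h^{d-1}w=\lambda,\qquad w\eta=\lambda^\zeta,\qquad \lambda^{1/(d+2)}\le\eta,\qquad h^{-(d-1)}\eta^{-(\nu+1)}=\Big(\frac{w\eta}\lambda\Big)^2\le n^2\lambda^{2\zeta}.\tag{10}$$

All events used below belong to $\mathcal A$ and have probability tending to one uniformly over the model. We begin with two lemmas.

**Lemma B.1.** With probability tending to one, the summands of the refinement (7) on $K$ cells satisfy (4) with $CK/n$ in place of $v_n$. Moreover, on each cell $S$,

$$|\bar f-f_0|\le\operatorname{osc}_S(f_0-f^\circ)+C\eta\sup_S|f_0-f^\circ|.$$

*Proof.* The Lipschitz condition, Bernstein's inequality and a union bound give $\|\hat p-p\|_\infty\le C\lambda^{1/(d+2)}\le C\eta$. On $S$,

$$\bar f=f^\circ+\frac{P(S)}{\int_S\hat p}\,P[f_0-f^\circ\mid X\in S],$$

which gives the bias bound.

If $X_i\in S$, then $|\xi_i|\le C1_S/\{nP(S)\}$. If $X_i$ is in no cell, then $\xi_i=0$. The first sum in (4) is therefore at most $CK/n$. The second is at most $Cn^{-1}\sum_SP[|a|1_S]^2/P(S)$, which is at most $C\|a\|_2^2/n$ by Cauchy–Schwarz. ∎

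**Lemma B.2.** For suitable $c_1,C_1$, with probability tending to one, $\|\hat u-u\|_\infty\le C_1w$, and $\hat u-u$ has oscillation at most $Cw\eta$ on every cube of side $h\eta^{1/\bar\gamma}$.

*Proof.* Slabs form a class of bounded VC dimension, and each has probability at least $c\lambda$. We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a class of dimension $V$ and the empirical measure $P_N$ of $N$ observations,

$$\Pr\big(\exists S:\ P(S)-P_N(S)>\epsilon\sqrt{P(S)}\big)\le4(2N+1)^Ve^{-N\epsilon^2/4}.$$

Hence every slab contains at least $c\log^2n$ points of $I_1$, with probability tending to one. Given the covariates, slabs select at most $n^C$ distinct subsets, by Sauer's lemma. Hoeffding's inequality then shows that $f_0$ meets the residual constraints, except with probability $n^Ce^{-c\log^2n}$. So the sample means of $f^\dagger$ and $f_0$ differ by at most $1/(5B)$ in every slab.

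The constraints are strict, and almost surely no observation lies on the true edge. We can therefore choose $f^\dagger$ measurably from a countable, uniformly dense set of triples $(u,f_-,f_+)$.

Put $e=\hat u-u$ and $M=\|e\|_\infty$. Then

$$|e(t)-e(t')|\le C(M+w)(\|t-t'\|/h)^{\bar\gamma}.\tag{11}$$

For $\gamma\le1$ this is the Hölder condition. For $\gamma>1$ it follows from the interpolation inequality $\|\nabla e\|_\infty\le C(M/h+h^{\gamma-1})$.

Suppose that $M\ge w$ and $|e(t_0)|=M$. By (11), for small $c_1$, the function $e$ has constant sign and $|e|\ge M/2$ on a cube $T\ni t_0$ of side $c_1h$. The Taylor polynomial $\pi$ of $u$ at $t_0$ satisfies $|u-\pi|\le C_2w$ on $T$. Consider the two slabs over $T$ with lower faces $\pi+C_2w$ and $\pi-(C_2+1)w$. They lie on opposite sides of $u$, within vertical distance $(2C_2+1)w$ of it. The diameter of their union tends to zero.

Set $C_1=2(2C_2+1)$. If $M>C_1w$, both slabs lie on the same side of $\hat u$. The two sample means of $f^\dagger$ then differ by $o(1)$, while those of $f_0$ differ by at least $1/B-o(1)$. This contradicts the bound $1/(5B)$. Thus $M\le C_1w$, and (11) gives the oscillation bound. ∎

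**Inside the band.** By Lemma B.2, the cells that meet both sides of the true edge have total volume at most $Cw\eta$. On every other cell, $f_0$ agrees with one Lipschitz function, and the cell has diameter at most $C\eta$. The band has volume at most $Cw$. Lemma B.1 gives

$$\|(\bar f-f_0)1_{\rm band}\|_1\le Cw\eta=C\lambda^\zeta.$$

There are $K\le Ch^{-(d-1)}\eta^{-(\nu+1)}$ cells. By (10), their contribution to $v_n$ is at most $Cn\lambda^{2\zeta}$.

**Outside the band.** The oscillation of $u$ on the base of a box is at most $C\delta^{\bar\gamma}$. For a large constant $J$, the box used at $x$ therefore lies entirely on the same side of the true edge as $x$.

Each box has volume of order $\lambda$. Rescale it to the unit cube and apply Bernstein's inequality to each entry of the Gram matrix of monomials. With probability tending to one, every box contains at most $Cn\lambda$ points of $I_2$, and its unnormalized Gram matrix has smallest eigenvalue at least $cn\lambda$.

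The point $x$ has bounded rescaled coordinates. Hence $\hat f(x)=\sum_{i\in I_2}W_i(x)Y_i$ with $|W_i|\le C/(n\lambda)$. The weights reproduce polynomials of degree $\lceil\alpha\rceil-1$, so $|\bar f-f_0|\le C\delta^{\bar\gamma\alpha}$. For $\gamma\ge1$ this is $C\lambda^{\alpha/d}=o(n^{-1/2})$. For $\gamma<1$ it is $Cw^\alpha\le Cw^2\le Cw\eta$, because $\eta=w^{\nu/(\nu+3)}$.

Put $\xi_i=W_iY_i$, with $W_i=0$ on the band. Each $W_i$ is supported on at most three boxes, and each $x$ has at most $Cn\lambda$ nonzero weights. Therefore

$$\sum_i\|\xi_i\|_2^2\le\frac C{n\lambda},\qquad
\sum_i\|a\xi_i\|_1^2\le\frac{C\lambda}{(n\lambda)^2}\sum_iP[a^21\{W_i\ne0\}]\le\frac{C\|a\|_2^2}n.$$

**Combining the bounds.** The summands from $I_2$ and $I_3$ are independent given $\mathcal A$. The function $\bar f$ is bounded, and $\|\bar f-f_0\|_1\le C\lambda^\zeta+o(n^{-1/2})$. Since $|\hat r-r_0|\le B$, Assumption 4.1 holds with

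$$b_n=C\lambda^\zeta+o(n^{-1/2}),\qquad v_n=C(n\lambda^{2\zeta}+\log^{-2}n).$$

Theorem 4.2(a) gives (a). If $\gamma>\gamma_d$, then $\zeta>1/2$, and Theorem 4.2(b) gives (6).

It remains to exhibit a consistent $\hat r$. Take the clipped ratio of relative frequencies on cubes of volume of order $n^{-1/2}$. By Bernstein's inequality, it is uniformly within $o_p(1)$ of the conditional mean of $r_0$ under $P$ given the cube. These conditional means converge to $r_0$ in $L_2(P)$, because continuous functions are dense and conditional expectation is a contraction. ∎

## Appendix C. Proof of Corollary 4.4

Let $\Gamma=\{\Phi=0\}$. Call a closed axis-parallel box in $\mathcal X$ a *chart* if it misses $\Gamma$, or if the following holds for some coordinate $i$. Inside the box, $\Gamma$ is a graph in direction $i$ over the whole base, it stays in the open middle half, and the $i$th component of its unit normal exceeds $1/(2\sqrt d)$ in absolute value. Implicit differentiation bounds the Hölder norm of such a graph. By the implicit function theorem and compactness, finitely many charts cover $\mathcal X$.

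The same boxes are charts for every member of the class that is close enough to $f_0$ in $L_2(dx)$. Otherwise, take a sequence of counterexamples converging to $f_0$. By Arzelà–Ascoli, their triples $(\Phi,f_-,f_+)$ converge in $C^1$ along a subsequence. The limit represents $f_0$, so its edge is $\Gamma$, the set of essential discontinuities of $f_0$. Being a chart is an open condition in $C^1$, which gives a contradiction.

The class is compact in $L_2(dx)$ by the same argument. The Lebesgue number lemma gives an $\epsilon>0$ and a finite list of covers such that every $\epsilon$-ball in the class has one cover that is valid throughout the ball. Least squares on $I_1$ over a fixed, sufficiently fine finite net of the class lands within $\epsilon$ of $f_0$ with probability tending to one. This follows from Hoeffding's inequality and the bounds on $p$. It selects a valid cover.

Run Steps 1–3 in each rescaled chart that contains an edge. In the other charts, run Step 2 without moving the boxes. Appendix B uses the bounds and the Lipschitz constant of $p$, but not its total mass, so it applies in each chart with a larger $B$. Its events hold simultaneously for all valid covers in the finite list. At each $x$, use the estimate from the first chart that contains $x$. Summing the bounds over the charts verifies Assumption 4.1 with $b_n$ and $v_n$ of the same orders. ∎

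## Appendix D. Proof of Theorem 4.5

Let $f_S$ and $r_S$ be the means of $f_0$ and $r_0$ under $P$ given $X\in S$, and put $\phi_S=f_S+r_S$. Bernstein's inequality and a union bound show that, with probability tending to one,

$$|\hat f_S-f_S|+|\hat r_S-r_S|\le C\sqrt{\frac{\log n}{n|S|}}\le s(S)$$

for all dyadic cubes with $|S|\ge\lambda$. We work on this event.

For a leaf above the finest level, monotonicity and the stopping rule give

$$\operatorname{osc}_Sf_0+\operatorname{osc}_Sr_0\le\phi_{S^+}-\phi_{S^-}\le5s(S).$$

At the finest level, $s(S)\ge2^{-d/2}$. So on every leaf, both oscillations, $|f^\circ-f_0|$ and $|\hat r-r_0|$ are at most $Cs(S)$.

We next count the leaves. An interior cube that is split has $\phi_{S^+}-\phi_{S^-}>s(S)$. The cubes of side $2^{-j}$ form at most $d2^{j(d-1)}$ chains in the direction $(1,\dots,1)$. Along each chain, $\phi_S$ is bounded and nondecreasing. Including boundary cubes, the number split at level $j$ is thus at most

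$$C2^{j(d-1)}/s(S)=C\lambda^{-1/2}2^{j(d/2-1)}\le Ch^{-(d-1)}.$$

The number of leaves therefore satisfies $N\le Ch^{-(d-1)}\log n$.

Put $M=\lceil1/\eta\rceil$. Telescoping along the diagonal chains inside a leaf $S$ shows that the oscillations of $f_0$ on its $M^d$ cells sum to at most $dM^{d-1}\operatorname{osc}_Sf_0$. Lemma B.1 gives

$$\int_S|\hat r-r_0|\,|\bar f-f_0|\,dP\le Cs(S)^2|S|\eta=C\lambda\eta.$$

Summing over the leaves, we may take $b_n=Cw\eta\log n=C\lambda^\zeta\log n$. There are $NM^d$ cells and $\nu+1=d$, so (10) allows $v_n=Cn\lambda^{2\zeta}\log n$. Also $\|\hat r-r_0\|_2^2+\|\bar f-f_0\|_2^2\le CN\lambda\to0$.

Finally, $\zeta(1,d)=(2d+1)/\{d(d+2)\}$, which is $5/8$ for $d=2$. Both claims follow from Theorem 4.2. ∎

## Appendix E. Proof of Theorem 4.6

We use the following lemma, which is proved in Appendix F. Integrals of $U$ and $V$ are over $[0,1]^{d-1}$.

**Lemma E.1.** For every small $\eta>0$, there are laws $\Pi_0,\Pi_1$ of pairs $(U,V)$ of functions in $\mathcal H^\gamma(C)$, supported in $(0,1)^{d-1}$, with the following properties.

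(i) The means of $\int U$ agree under the two laws, and so do those of $\int V$. The means of $\int|U-V|$ differ by at least $c\eta$.

(ii) Put $\Delta=\Pi_0-\Pi_1$. Uniformly over $a,b$ in any bounded subset of $[0,\infty)$,

$$\mathcal I:=\iint\exp\Big\{-a\!\int\!|U-U'|-b\!\int\!|V-V'|-b\!\int\!(V+V')\Big\}\,d\Delta(U,V)\,d\Delta(U',V')\le C\eta^{\nu+3}.$$

**Reduction to Poisson samples.** Let $Y$ be Bernoulli. Take $p\propto\tilde p$ and $q\propto\tilde q$ with $1\le\tilde p,\tilde q\le2$. Replace the samples by independent Poisson processes with intensities $2n\tilde pf_0^y(1-f_0)^{1-y}$ and $2m\tilde q$. With probability tending to one, they have at least $n$ and $m$ points. Random subsamples of these sizes have the original law. It therefore suffices to prove the lower bounds in the Poisson model.

Let $\mu$ be a measure of mass at most $C$, and let $0\le\varphi\le C$. The likelihood ratio of a Poisson process with intensity $(1+\varphi)\mu$ against one with intensity $\mu$ is

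$$L_\varphi=e^{-\mu[\varphi]}\prod_i\{1+\varphi(x_i)\}\ge c.$$

Under the latter process, $\mathbb E[L_\varphi L_{\varphi'}]=e^{\mu[\varphi\varphi']}$. For two priors on $\varphi$ with difference $\Delta$, the squared Hellinger distance between the mixtures is therefore at most

$$C\,\mathbb E\Big(\int L_\varphi\,d\Delta\Big)^2=C\iint e^{\mu[\varphi\varphi']}\,d\Delta\,d\Delta.\tag{12}$$

**Parts (a) and (b).** In this proof, take $h\asymp n^{-1/(\gamma+d-1)}$ and $w=h^\gamma$. Divide $[0,1]^{d-1}$ into $N=h^{-(d-1)}$ cubes $T_j$ with lower corners $t_j$. Put

$$u_0(t)=\frac58-\frac{\mathbf 1^\top t}{4(d-1)}.$$

Draw $(U_j,V_j)$ independently from $\Pi_\iota$, where $\iota\in\{0,1\}$. On $T_j$, set

$$u=u_0+c_0wU_j\Big(\frac{t-t_j}h\Big),\qquad v=u_0+c_0wV_j\Big(\frac{t-t_j}h\Big).$$

Define

$$p=1,\qquad f_0=\tfrac14+\tfrac121\{z>u(t)\},\qquad \tilde q=1+1\{z>v(t)\}.$$

For small $c_0$, both edges belong to $\mathcal H^\gamma(B)$ and lie within $w$ of $u_0$, so the assumptions in (a) hold. If $\gamma=1$, a small $c_0$ also makes $u$ and $v$ nonincreasing in each coordinate. Then Assumption 2.5 holds as well.

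The intensities vary only on the sets $E_j=\{t\in T_j,\ |z-u_0(t)|\le w\}$. The observations in these sets are independent under each mixture. On $E_j$, let $\mu$ be $(n/2)\,dx$ for each train label and $2m\,dx$ for test points. Its mass is bounded. For label one, label zero and test points, $\varphi$ equals $2\cdot1\{z>u\}$, $2\cdot1\{z\le u\}$ and $1\{z>v\}$, respectively. With $\kappa=c_0wh^{d-1}\asymp1/n$,

$$\mu[\varphi\varphi']=(2n+m)|E_j|-2n\kappa\!\int\!|U-U'|-m\kappa\!\int\!|V-V'|-m\kappa\!\int\!(V+V').$$

By (12), Lemma E.1 and subadditivity over products, the full mixtures have squared Hellinger distance at most $CN\eta^{\nu+3}$. Take $\eta$ to be a small multiple of $N^{-1/(\nu+3)}$. Their total variation distance is then at most $1/4$.

Direct integration gives

$$\tilde\beta_0=\frac14+\frac{4-3\int u-\int v-\int|u-v|}{4(2-\int v)}.$$

Under either prior, each of the three integrals has standard deviation at most $Cw/\sqrt N=o(w\eta)$. By Lemma E.1(i), $\tilde\beta_0$ concentrates within $o_p(w\eta)$ of two values that differ by at least $cw\eta\asymp n^{-\zeta}$.

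An estimator with error below a third of this gap yields a test between the mixtures. The two error probabilities of any test sum to at least $3/4$. Hence $n^{-\zeta}$ is a lower rate.

For the term $n^{-1/2}$, fix $u=v=u_0$ and compare $f_0$ with $f_0+cn^{-1/2}$. The targets differ by $cn^{-1/2}$, and the Kullback–Leibler divergence is at most $Cc^2$. Pinsker's inequality completes (a) and (b).

**Part (c).** Now take $h\asymp n^{-(1+\epsilon)/(\gamma+d-1)}$, $w=h^\gamma$ and $q=1$. Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,1)^{d-1})$, and put

$$E_j=\{t\in T_j,\ 0<z-u_0(t)\le c_0w\chi((t-t_j)/h)\}.$$

Let the edge follow either the upper or the lower face of $E_j$. Then $f_0$ has a constant value $F_j\in\{1/4,3/4\}$ on $E_j$. Set $\tilde p=G_j\in[1,2]$ on $E_j$ and $\tilde p=1$ elsewhere.

On $\{1/4,3/4\}\times[1,2]$, the function $F$ is not a polynomial in $(GF,G(1-F))$. Such a polynomial would take two different constant values on two lines through the origin. So for every $L$, some finitely supported signed measure annihilates these polynomials up to degree $L$ but does not annihilate $F$. Its normalized positive and negative parts are two priors on $(F,G)$. Use them independently over $j$.

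Apply (12) on $E_j$ with $\mu=(n/2)\,dx$ for each label and $\varphi=(4GF-1,\,4G(1-F)-1)$. Since $n|E_j|\asymp n^{-\epsilon}$, expanding the exponential bounds the total squared Hellinger distance by $C_LNn^{-\epsilon(L+1)}$. This tends to zero for large fixed $L$.

The target is a constant plus $\sum_j|E_j|F_j$. It concentrates at two values separated by at least $c_Lw$, and $w\ge cn^{-\gamma/(\gamma+d-1)-\epsilon}$. The same testing argument proves (c). ∎

## Appendix F. Proof of Lemma E.1

**Case (i): $\gamma\ge1$.** Here $\nu+3=d+2$. We give the two edges a common random height and slope, which hide a small offset between them.

Fix $\chi\ge0$ in $C_c^\infty((0,1)^{d-1})$ with $\int\chi=1$. For $\theta\in\mathbb R^d$, put $U_\theta(t)=\chi(t)\,\theta^\top(1,t)$. Since $|y|$ is not a polynomial, the signed-measure argument in Appendix E gives finitely supported laws $\pi_0,\pi_1$ with equal moments up to order $d$ and different first absolute moments.

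Let $\theta$ have a fixed density $\varrho\in C_c^\infty(\mathbb R^d)$, and let $Z\sim\pi_\iota$ be independent of it. Set

$$U=U_\theta,\qquad V=U_{\theta+\eta Ze_1}.$$

Then $\int V=\int U+\eta Z$ and $\int|U-V|=\eta|Z|$, which proves property (i).

Put $\mathsf N(\theta)=\int|U_\theta|$. This function is homogeneous of degree one and smooth away from zero. Indeed, if some slope coefficient is nonzero, use $\theta^\top(1,t)$ as one integration variable. The dependence on $\theta$ then moves into $\chi$ and a smooth Jacobian. Near a point $(\theta_1,0,\dots,0)$ with $\theta_1\ne0$, the function $\mathsf N$ is linear.

For $\psi\in C_c^\infty(\mathbb R^d)$ and bounded $a$, we claim that the Fourier transform satisfies

$$\big|\mathcal F(\psi e^{-a\mathsf N})(\omega)\big|\le C(1+\|\omega\|)^{-d-1}.\tag{13}$$

The transform of $\psi$ decays rapidly. For each $j\ge0$, the derivatives of order $j$ of $\psi(e^{-a\mathsf N}-1)$ are at most $C_j\|\theta\|^{1-j}$. Split this function with a smooth dyadic partition of unity. By integration by parts, the piece at $\|\theta\|\asymp2^{-l}$ has transform at most $C2^{-l(d+1)}(1+2^{-l}\|\omega\|)^{-d-2}$. Summing over $l$ proves (13).

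Define $\tilde\varrho(\theta)=\varrho(\theta)\exp(-b\int U_\theta)$ and $\psi_1(\tau)=\int\tilde\varrho(\theta+\tau)\tilde\varrho(\theta)\,d\theta$. The function $\psi_1$ is smooth and compactly supported, uniformly in bounded $b$. Let $\psi_2\in C_c^\infty$ equal one on a sufficiently large ball. Put

$$k_1=\psi_1e^{-a\mathsf N},\qquad k_2=\psi_2e^{-b\mathsf N},\qquad \varsigma(dy)=e^{-b\eta y}(\pi_0-\pi_1)(dy).$$

Changing variables to $\tau=\theta-\theta'$ and applying Plancherel's identity gives

$$\begin{aligned}\mathcal I&=\iiint k_1(\tau)k_2(\tau+\eta(y-y')e_1)\,d\tau\,\varsigma(dy)\,\varsigma(dy')\\
&\le C\int|\mathcal Fk_1(\omega)|\,|\mathcal Fk_2(\omega)|\,\Big|\int e^{i\eta\omega_1y}\varsigma(dy)\Big|^2d\omega.\end{aligned}$$

The moments match up to order $d$, so the inner integral is at most $C\min\{1,\eta(1+\|\omega\|)\}^{d+1}$ in absolute value. By (13),

$$\mathcal I\le C\int\min\{(1+\|\omega\|)^{-1},\eta\}^{2d+2}\,d\omega\le C\eta^{d+2}.$$

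**Case (ii): $\gamma<1$.** Fix $\chi\ge0$ in $C_c^\infty((0,1)^{d-1})$ with $\chi=1$ on $[1/4,3/4]^{d-1}$. Divide that inner cube into $M\asymp\eta^{-\nu}$ cubes with side of order $\eta^{1/\gamma}$. On each, place a dilated copy $\phi_i$ of a fixed nonzero smooth function with compact support in the open unit cube, integral zero and absolute value at most one.

Let $A$ be uniform on $[0,1]$, and let $\varepsilon_i$ be independent random signs. Set

$$W=\eta\sum_i\varepsilon_i\phi_i,\qquad U=A\chi+W,\qquad V=A\chi+(-1)^\iota W.$$

These functions lie in $\mathcal H^\gamma(C)$, and $\int U=\int V=A\int\chi$. The value of $\int|U-V|$ is zero for $\iota=0$ and a fixed positive multiple of $\eta$ for $\iota=1$. This proves property (i).

Condition on $A,A'$, and put $\tau=A-A'$. For $|s|\le2$, let $G(s)$ be the integral of $|\tau+\eta s\phi_1|-|\tau|$ over the first small cube. Since $\int\phi_1=0$, we have $0\le G\le C\eta/M$, and $G=0$ when $|\tau|\ge2\eta$. Moreover,

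$$\int|U-U'|=|\tau|\int\chi+\sum_iG(\varepsilon_i-\varepsilon_i').$$

The same formula holds for $V,V'$, with the signs multiplied by $(-1)^\iota$ and $(-1)^{\iota'}$. Under $\Pi_\iota\otimes\Pi_{\iota'}$, the conditional mean of the integrand of $\mathcal I$ is therefore $e_{\iota\iota'}^M$ times a bounded factor that does not depend on $\iota,\iota'$. Here

$$\begin{aligned}e_{\iota\iota'}&=\mathbb E\exp\{-aG(\varepsilon-\varepsilon')-bG((-1)^\iota\varepsilon-(-1)^{\iota'}\varepsilon')\}\\
&=1-(a+b)\,\mathbb EG(\varepsilon-\varepsilon')+O(\eta^2/M^2).\end{aligned}$$

All four numbers lie in $[0,1]$, so their $M$th powers differ by at most $C\eta^2/M$. They coincide unless $|\tau|<2\eta$, an event of probability at most $4\eta$. Hence $\mathcal I\le C\eta^3/M\le C\eta^{\nu+3}$. ∎
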